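\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\HH}{\mathbb H}
\newcommand{\bigO}{\mathcal O}

\begin{document}
\title{Exceptional parameters for the maximum deviation\\ of the Pearcey process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $N_\rho(x)$ be the number of points in $[-x,x]$ of the Pearcey process with parameter $\rho$, and let $\mu_\rho(x)=\frac{3\sqrt3}{4\pi}x^{4/3}-\frac{\sqrt3\rho}{2\pi}x^{2/3}$. Charlier proved that for each fixed $\rho$, almost surely $|N_\rho(x)-\mu_\rho(x)|\le(\frac{4\sqrt2}{3\pi}+o(1))\log x$ as $x\to\infty$. We ask whether this holds for all $\rho$ at once, when $\rho$ is the time variable of the continuous extended Pearcey process. It does not: almost surely, for every nonempty bounded open interval $I$,
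\begin{align*}
\lim_{s\to\infty}\,\sup_{\rho\in I}\,\sup_{x>s}\frac{|N_\rho(x)-\mu_\rho(x)|}{\log x}=\frac{4+2\sqrt2}{3\pi}.
\end{align*}
Every number between the two constants is the exact rigidity constant at a dense set of parameters, and we compute the Hausdorff dimension of each of these sets. The proof rests on a coupling of the counting function with a log-correlated Gaussian field.
\end{abstract}

\noindent{\small{\sc AMS Subject Classification (2020)}: 60B20, 60G55, 60G70, 28A78.}

\noindent{\small{\sc Keywords}: Pearcey process, Rigidity, Exceptional times, Log-correlated fields.}

\subsection*{Introduction and statement of results}

When two intervals in the spectrum of a large Hermitian random matrix merge at a cusp, the nearby eigenvalues are governed by the Pearcey process \cite{BH,BK,EKS}. The same process arises at the cusps of non-intersecting Brownian motions \cite{TW} and of random tilings \cite{OR,HYZ}. It depends on a parameter $\rho\in\mathbb R$, which in the latter models is a time variable. The processes with different values of $\rho$ therefore come with a natural coupling.

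\medskip This coupling is the extended Pearcey process $(\Xi_\rho)_{\rho\in\mathbb R}$. It is determinantal, with kernel \cite{TW}
\begin{align*}
K^{\mathrm{Pe}}(\rho,x;\rho',y)=-\frac1{4\pi^2}\int_{\mathcal C}\int_{-i\infty}^{i\infty}
\frac{e^{\frac{t^4}4-\frac{\rho t^2}2+xt}}{e^{\frac{s^4}4-\frac{\rho's^2}2+ys}}\frac{ds\,dt}{s-t}
-\mathbf 1_{\rho<\rho'}\frac{e^{-\frac{(x-y)^2}{2(\rho'-\rho)}}}{\sqrt{2\pi(\rho'-\rho)}},
\end{align*}
where $\mathcal C$ is formed by the rays from $\pm e^{\pi i/4}\infty$ to $0$ and from $0$ to $\pm e^{-\pi i/4}\infty$. We always use the version for which the locally finite configuration $\Xi_\rho$ depends continuously on $\rho$ in the vague topology (see Lemma \ref{lem:cont}). Let $N_\rho(x)$ be the number of points of $\Xi_\rho$ in $[-x,x]$, let $x_k(\rho)=\min\{x\ge0:N_\rho(x)\ge k\}$, and put
\begin{align*}
\mu_\rho(x)=\frac{3\sqrt3}{4\pi}x^{\frac43}-\frac{\sqrt3\rho}{2\pi}x^{\frac23}.
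\end{align*}
We measure the rigidity of $\Xi_\rho$ by
\begin{align}\label{defD}
D(\rho):=\frac34\limsup_{x\to\infty}\frac{|N_\rho(x)-\mu_\rho(x)|}{\log x}
=\limsup_{k\to\infty}\frac{|\mu_\rho(x_k(\rho))-k|}{\log k}.
\end{align}
Combining the exponential moment asymptotics of Dai, Xu and Zhang \cite{DXZ} with a general theorem from \cite{CC}, Charlier \cite{Ch} proved that for each fixed $\rho$, almost surely $D(\rho)\le\sqrt2/\pi$. He conjectured that this constant is sharp. Joint exponential moments at several points, again for one fixed $\rho$, were obtained in \cite{CM}.

\medskip The constant in Charlier's bound does not depend on $\rho$, but the null set does. In this note, we ask whether the bound holds for all $\rho$ simultaneously. The answer is no, and our first result gives the constant that replaces it.

\begin{theorem}\label{thm:unif}
Almost surely, for every nonempty bounded open interval $I$,
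\begin{align}
&\lim_{s\to\infty}\,\sup_{\rho\in I}\,\sup_{x>s}\frac{|N_\rho(x)-\mu_\rho(x)|}{\log x}=\frac{4+2\sqrt2}{3\pi},\label{unif1}\\
&\lim_{k_0\to\infty}\,\sup_{\rho\in I}\,\sup_{k\ge k_0}\frac{|\mu_\rho(x_k(\rho))-k|}{\log k}=\frac{2+\sqrt2}{2\pi}.\label{unif2}
\end{align}
\end{theorem}

The second result describes the parameters at which the bound of \cite{Ch} fails. We write $\dim_H$, $\dim_P$ and $\overline{\dim}_B$ for the Hausdorff, packing and upper box dimensions.

\begin{theorem}\label{thm:spec}
Almost surely, the following statements hold.
\begin{enumerate}
\item[(a)] For all $\rho\in\mathbb R$, we have $\frac{\sqrt2}\pi\le D(\rho)\le\frac{2+\sqrt2}{2\pi}$.
\item[(b)] The lower value is taken for Lebesgue almost every $\rho$, and the upper value is taken on a dense $G_\delta$ set.
\item[(c)] For every $a\in[\frac{\sqrt2}\pi,\frac{2+\sqrt2}{2\pi}]$ and every nonempty open interval $I$, the set $\{\rho\in I:D(\rho)=a\}$ is nonempty, and
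\begin{align*}
\dim_H\{\rho\in I:D(\rho)=a\}=2-\big(\sqrt2\,\pi a-1\big)^2.
\end{align*}
\end{enumerate}
\end{theorem}

The two extreme values are $\kappa(0)$ and $\kappa(1)$, where
\begin{align*}
\kappa(d)=\frac{1+\sqrt{1+d}}{\sqrt2\,\pi},\qquad d\in[0,1].
\end{align*}
This function controls the rigidity on a prescribed set of parameters.

\begin{theorem}\label{thm:sets}
For each deterministic nonempty compact set $E\subset\mathbb R$, almost surely
\begin{align*}
\kappa(\dim_HE)\le\sup_{\rho\in E}D(\rho)\le\kappa(\dim_PE).
\end{align*}
\end{theorem}

The case $E=\{\rho\}$ consists of the upper bounds of \cite[Theorem 1]{Ch} and the lower bounds of \cite[Conjecture 3]{Ch}. By Theorem \ref{thm:spec}(a), the lower bounds have no exceptional parameters.

\begin{remark}
Here is an informal explanation of \eqref{unif2}. The variable $\mu_\rho(x_k(\rho))-k$ has variance about $\pi^{-2}\log k$, and it changes by one unit in a time of order $k^{-1/2}$. A union bound over $k$ indices and $k^{1/2}$ times gives the constant $\sqrt3/\pi\approx0.551$, whereas $\kappa(1)\approx0.543$. The union bound is not sharp because fluctuations involving more than $k^{1/2}$ consecutive points do not evolve in a bounded time. They carry half of the variance, and their maximum over $k^{1/2}$ blocks is $\frac{1}{\sqrt2\pi}\log k$. Inside the best block, the other half is maximized over $k^{1/2}$ indices and $k^{1/2}$ times, which adds $\frac1\pi\log k$.
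\end{remark}

Sharp rigidity constants are known for several ensembles of finite matrices, see e.g.\ \cite{CFLW,BLZ}. The closest dynamical result that we know of is due to Bourgade and Falconet \cite{BF}, who treat unitary Brownian motion on macroscopic time intervals, where no scale is frozen. Gaussian free field fluctuations of the Airy line ensemble were obtained in \cite{DFZ}. The failure of the union bound is familiar for inhomogeneous branching random walks and free fields \cite{FZ,AO}. Theorems \ref{thm:spec} and \ref{thm:sets} are in the spirit of the results on fast points of Brownian motion in \cite{OT,KPX}, and we borrow from \cite{KPX} the use of Baire's theorem and of test sets.

\medskip Instead of asymptotics of Fredholm determinants, we use Dyson Brownian motion along its characteristics, as in \cite{HL,Bo,HX}. Approximating the resulting martingales by Gaussian variables is also a known device, see e.g.\ \cite{HL,Ca}. We need these estimates near a cusp, uniformly in time, and with errors that do not depend on the size of the matrix, so we prove them in full.

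\subsection*{Gaussian approximation of the counting function}

Fix $K\ge1$. For a large number $R$, we write
\begin{align*}
L=4\log R,\qquad\ell=L^{2/3},\qquad Q=[-K,K]\times[R^3,2R^3).
\end{align*}
Constants $c,C>0$, and those implicit in $\bigO$ and $\asymp$, may depend on $K$, but never on $R$ or on the matrix size. The aim of this section is the following result.

\begin{proposition}\label{prop:coupling}
For all large $R$, the process $\Xi$ can be coupled with a centered Gaussian field $Y$ on $Q$ such that $Y(\rho,x)$ depends only on $(\lfloor R^2\rho\rfloor,\lfloor Rx\rfloor)$,
\begin{align}\label{cov}
\EE\big[Y(\rho,x)Y(\rho',x')\big]=\log\frac{R^3}{|x-x'|+R|\rho-\rho'|+R^{-1}}+\bigO(\log L)
\end{align}
uniformly on $Q^2$, and, with probability at least $1-CR^{-10}$,
\begin{align}\label{approx}
\sup_{(\rho,x)\in Q}\big|\pi\big(N_\rho(x)-\mu_\rho(x)\big)-Y(\rho,x)\big|\le C\ell.
\end{align}
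\end{proposition}

We will repeatedly use that a real continuous local martingale $X$ started at $0$ satisfies
\begin{align}\label{mart}
\PP\big(\exists t:\ |X_t|\ge u,\ \langle X\rangle_t\le\beta\big)\le2e^{-u^2/(2\beta)}.
\end{align}

\paragraph{The matrix model.} Let $T=\sqrt{2n}$, let $S$ be the diagonal matrix with $n$ entries $1$ and $n$ entries $-1$, and let $H_s$ be a $2n\times2n$ Hermitian Brownian motion with $\EE|(H_s)_{ij}|^2=s$. For $t\ge-T$, the eigenvalues $\lambda_1(t)\le\dots\le\lambda_{2n}(t)$ of $T^{3/2}S+H_{t+T}$ satisfy
\begin{align*}
d\lambda_i=dB_i+\sum_{j\ne i}\frac{dt}{\lambda_i-\lambda_j}
\end{align*}
with independent standard Brownian motions $B_i$ \cite[Section 4.3]{AGZ}. The time $t$ will correspond to $-\rho$. For $z$ in the upper half-plane $\HH$, put
\begin{align*}
m_t(z)=\sum_i\frac1{\lambda_i(t)-z},\qquad g_t(z)=\int\frac{\nu_t(dy)}{y-z},\qquad\Delta_t=m_t-g_t.
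\end{align*}
Here $\nu_t/(2n)$ is the free convolution of $\frac12(\delta_{-T^{3/2}}+\delta_{T^{3/2}})$ with the semicircle law of variance $2n(t+T)$. Define
\begin{align}\label{char}
w(\zeta)=m_{-T}(T\zeta)=\frac{\zeta}{1-\zeta^2/T},\qquad z_t(\zeta)=T\zeta-(t+T)w(\zeta)=-(\zeta^2+t)w(\zeta).
\end{align}
By \cite{Bi}, $\nu_t$ has a density for $t>-T$, the map $z_t$ is a conformal bijection from $\{\zeta\in\HH:z_t(\zeta)\in\HH\}$ onto $\HH$, and $g_t(z_t(\zeta))=w(\zeta)$. In particular $\partial_tg_t=g_tg_t'$. We denote the inverse of $z_t$ by $\zeta_t:\HH\to\HH$. The curves $t\mapsto z_t(\zeta)$, as long as they stay in $\HH$, are called characteristics.

Let $P_z(y)=\im\frac1{y-z}$ and
\begin{align*}
h_t(z)=-\im\Big(\sum_i\log(\lambda_i(t)-z)-\int\log(y-z)\,\nu_t(dy)\Big).
\end{align*}
Then $|\nabla h_t|=|\Delta_t|$. At a real point $y$ which is not an eigenvalue, the boundary value is $h_t(y)=\pi\big(\#\{i:\lambda_i(t)\le y\}-\nu_t((-\infty,y])\big)$. For fixed $z\in\HH$, It\^o's formula gives
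\begin{align}\label{ito}
dm_t=m_tm_t'\,dt-\sum_i\frac{dB_i}{(\lambda_i-z)^2},\qquad
dh_t=\frac12\im(m_t^2-g_t^2)\,dt-\sum_iP_z(\lambda_i)\,dB_i.
\end{align}

Along a characteristic $z_t=z_t(\zeta)$, write $\eta_t=\im z_t$ and $J_t=\partial_\zeta z_t$. Since $\dot z_t=-g_t(z_t)$ and $\dot J_t=-g_t'(z_t)J_t$, we obtain from \eqref{ito}, with all functions evaluated at $z_t$,
\begin{align}
d(J_t\Delta_t)&=J_t\Delta_t\Delta_t'\,dt-dU_t,\qquad U_t:=\int_{-T}^tJ_s\sum_i\frac{dB_i(s)}{(\lambda_i(s)-z_s)^2},\label{flowD}\\
d\big(h_t(z_t)\big)&=\frac12\im(\Delta_t^2)\,dt-\sum_iP_{z_t}(\lambda_i)\,dB_i.\label{flowh}
\end{align}
Both $\Delta_t$ and $h_t$ vanish at $t=-T$.

Finally, let $r_t(z)=|\zeta_t'(z)|\im z$. The Schwarz--Pick lemma gives $r_t(z)\le\im\zeta_t(z)$. Along a characteristic, $r_t:=r_t(z_t)=\eta_t/|J_t|$. The identity $2P_z(y)^2=|y-z|^{-2}-\re(y-z)^{-2}$ yields
\begin{align}\label{qv}
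2\int P_{z_t}^2\,d\nu_t=-\frac{\dot r_t}{r_t},\qquad
2\sum_iP_{z_t}(\lambda_i)^2=-\frac{\dot r_t}{r_t}+\frac{\im\Delta_t}{\eta_t}-\re\Delta_t'.
\end{align}
In particular, $r_t$ decreases along characteristics.

\begin{lemma}\label{lem:local}
There are absolute constants $A,C$ with the following property. For $n\ge1$ and $R\ge3$, let
\begin{align*}
\varphi_t(z)&=A\sqrt{\log\big(R+|\zeta_t(z)|+r_t(z)^{-1}\big)},\\
\mathcal D&=\{(t,z)\in[-T,R^2]\times\HH:\ \im z\,\im g_t(z)\ge\varphi_t(z)\}.
\end{align*}
On an event $\Omega$ of probability at least $1-CR^{-10}$, we have
\begin{align*}
|\Delta_t(z)|+|\Delta_t'(z)|\im z\le C\frac{\varphi_t(z)}{\im z}\qquad\mbox{for all }(t,z)\in\mathcal D.
\end{align*}
\end{lemma}

\begin{proof}
In this proof, the constants are absolute and independent of $A$. If $f$ is the Stieltjes transform of a finite positive measure, then
\begin{align}\label{harnack}
|f(z')-f(z)|\le2\theta\im f(z)\qquad\mbox{for }|z'-z|\le\theta\im z,\quad\theta\le\tfrac12,
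\end{align}
because $|y-z'|\ge|y-z|/2$ for real $y$. For $|z'-z|\le\frac14\im z$, Koebe's distortion theorem gives $r_t(z')\asymp r_t(z)$ and $|\zeta_t(z')-\zeta_t(z)|\le Cr_t(z)$. Since $r_t\le|\zeta_t|$, it follows that $\varphi_t(z')\asymp\varphi_t(z)$.

We have $\varphi_t(z)\le2n$ on $\mathcal D$. This confines $\zeta_t(z)$ to a compact subset of $\HH$, so $\mathcal D$ is compact. If we follow a characteristic backwards from a point of $\mathcal D$, then $\im z$ increases, $g_t$ is constant and $\varphi_t$ decreases, so we remain in $\mathcal D$.

Let $\sigma$ be the first time $t$ such that $|\Delta_t(z)|\im z\ge\varphi_t(z)$ for some $(t,z)\in\mathcal D$, with $\sigma=\infty$ if there is none. By continuity along characteristics, $|\Delta_t(z)|\im z\le\varphi_t(z)$ for all $(t,z)\in\mathcal D$ with $t\le\sigma$. We claim that for such $(t,z)$, with $\eta=\im z$,
\begin{align}\label{disc}
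|\Delta_t(z')|+\eta|\Delta_t'(z')|\le C\varphi_t(z)/\eta\qquad\mbox{for }|z'-z|\le\eta/8.
\end{align}
By Cauchy's formula, it is enough to bound $\Delta_t(z')$ for $|z'-z|\le\eta/4$. The bound is immediate if $(t,z')\in\mathcal D$. Otherwise \eqref{harnack} gives $\eta\im g_t(z)\le C\varphi_t(z)$, hence also $\eta\im m_t(z)\le C\varphi_t(z)$, and we apply \eqref{harnack} to $m_t$ and $g_t$. This proves \eqref{disc}. It remains to estimate the probability of $\Omega=\{\sigma=\infty\}$.

Suppose that $\sigma<\infty$. Choose $(\sigma,z^*)\in\mathcal D$ with $|\Delta_\sigma(z^*)|=\varphi/\eta^*$, where $\varphi=\varphi_\sigma(z^*)$ and $\eta^*=\im z^*$. By \eqref{disc}, there is an absolute constant $\theta\le1/16$ such that $|\Delta_\sigma|\ge\varphi/(2\eta^*)$ on the disc $|z-z^*|<\theta\eta^*$. By Koebe's one-quarter theorem, the image of this disc under $\zeta_\sigma$ contains a point
\begin{align*}
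\zeta\in2^{-j}(\mathbb Z+i\mathbb Z)\cap\HH,\qquad\mbox{where }j\in\mathbb Z\mbox{ and }2^{-j}\asymp r_\sigma(z^*).
\end{align*}
Let $z_t=z_t(\zeta)=z_\sigma+(\sigma-t)g_\sigma(z_\sigma)$ and $z_t^*=z^*+(\sigma-t)g_\sigma(z^*)$. By \eqref{harnack}, $|z_t-z_t^*|\le2\theta\im z_t^*$ for $t\le\sigma$. Thus \eqref{disc} at $(t,z_t^*)$ gives
\begin{align*}
\int_{-T}^\sigma\Big(\frac{|\Delta_t(z_t)|}{\eta_t}+|\Delta_t'(z_t)|\Big)dt
\le\int_{-T}^\sigma\frac{C\varphi\,dt}{(\im z_t^*)^2}\le\frac{C\varphi}{\eta^*\im g_\sigma(z^*)}\le C.
\end{align*}
Gronwall's inequality applied to \eqref{flowD} now shows that
\begin{align*}
\sup_{t\le\sigma}|U_t|\ge c|J_\sigma\Delta_\sigma(z_\sigma)|\ge c2^j\varphi\ge cA2^j\sqrt{\log(R+|\zeta|+2^j)}.
\end{align*}
On the other hand, by \eqref{qv} and the monotonicity of $r_t$,
\begin{align*}
\langle\re U\rangle_\sigma+\langle\im U\rangle_\sigma=\int_{-T}^\sigma r_t^{-2}\sum_iP_{z_t}(\lambda_i)^2\,dt\le Cr_\sigma^{-2}\le C4^j.
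\end{align*}
For a fixed pair $(j,\zeta)$, \eqref{mart} bounds the probability that the last two displays both hold by $4(R+|\zeta|+2^j)^{-cA^2}$. Writing $\zeta=2^{-j}p$ with $p$ a nonzero Gaussian integer, we have $R+|\zeta|+2^j\ge\max(R,|p|^{1/2},2^{|j|})$. If $cA^2\ge30$, we conclude that
\begin{align*}
\PP(\sigma<\infty)\le4\sum_{j,p}R^{-10}|p|^{-5}2^{-10|j|}\le CR^{-10}.\tag*{\qedhere}
\end{align*}
\end{proof}

From now on, $R$ is large and $n$ is sufficiently large in terms of $R$. Let $\mathcal A=\{z\in\HH:R^3/10\le|z|\le10R^3\}$. By \eqref{char}, $\zeta_t(z)$ is the unique solution in $\HH$ of
\begin{align}\label{cubic}
\zeta^3+t\zeta+z(1-\zeta^2/T)=0.
\end{align}
Suppose that $z\in\mathcal A$ and that $t/R^2$ is small. In the variables $\zeta/R$ and $z/R^3$, \eqref{cubic} is then a small perturbation of $\zeta^3+z=0$, whose root $e^{\pi i/3}z^{1/3}$ is simple and has argument in $[\pi/3,2\pi/3]$. By the implicit function theorem, there is $c_0\in(0,1/100)$ such that, for $|t|\le2c_0R^2$ and $z\in\mathcal A$,
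\begin{align}\label{geom}
cR\le\im g_t\le|g_t|\le3R,\qquad|g_t'|\le CR^{-2},\qquad|\zeta_t|\le3R,\qquad r_t(z)\asymp R^{-2}\im z.
\end{align}
If moreover $\im z\ge\ell/R$, then $\varphi_t(z)\le C\sqrt L$ and $(t,z)\in\mathcal D$. On $\Omega$, we therefore have at all such points
\begin{align}\label{LL}
|m_t(z)|\le CR,\qquad|\Delta_t(z)|+|\Delta_t'(z)|\im z\le\frac{C\sqrt L}{\im z}.
\end{align}
The second bound also holds along their characteristics, all the way back to time $-T$.

\begin{lemma}\label{lem:cont}
The processes $\Xi^{(n)}_\rho=\sum_i\delta_{\lambda_i(-\rho)}$ converge in law, locally uniformly in $\rho$ for the vague topology, to a continuous version of the extended Pearcey process.
\end{lemma}

\begin{proof}
On $\Omega$, we have $|m_t(iR^3)|\le CR$ for $|t|\le K$. The holomorphic maps $\HH\to\overline\HH$ obeying this bound form a compact family. As long as $m_t$ stays in this family, the drift $m_tm_t'$ in \eqref{ito} and the diffusion coefficient $\sum_i|\lambda_i-z|^{-4}\le\im m_t(z)/(\im z)^3$ are bounded independently of $n$, for each fixed $z$. Since $R$ is arbitrary, stopping and Kolmogorov's criterion show that $(m_t)_{|t|\le K}$ is tight as a continuous process with values in these holomorphic maps. Locally uniform convergence of such maps implies vague convergence of their representing measures. Hence $\Xi^{(n)}$ is tight.

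The eigenvalues of $\tau(\sqrt nS+2^{-1/2}H_{(1-\tau)/\tau})$, $0<\tau\le1$, are the non-intersecting Brownian bridges from $0$ to $\pm\sqrt n$ of \cite[Section III]{TW}. It is proved there that their extended kernel, at times $\frac12+\frac\rho{4T}$ and positions $\frac{x}{2\sqrt{2T}}$, converges locally uniformly to $K^{\mathrm{Pe}}$ after rescaling. By Brownian scaling, $\Xi^{(n)}$ has the law of these bridges taken at $\tau=(2-\rho/T)^{-1}$ and multiplied by $\sqrt{2T}/\tau$. The two normalizations differ by changes of time and space which tend locally uniformly to the identity. Thus every limit point of $\Xi^{(n)}$ has the required finite-dimensional distributions.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:coupling}]
We work on $\Omega$, and we apply \eqref{mart} with $u=3\sqrt{\beta L}$ to $\bigO(R^8)$ martingales. Each application fails with probability at most $2R^{-18}$, so all the estimates below hold together with probability at least $1-CR^{-10}$.

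\medskip\noindent\emph{Step 1: reduction to martingales.} Consider the grid
\begin{align*}
\Lambda=\{(\tau,x)\in R^{-2}\mathbb Z\times R^{-1}\mathbb Z:\ |\tau|\le c_0R^2,\ R^3/5\le|x|\le5R^3\}.
\end{align*}
For $p=(\tau,x)\in\Lambda$, let $z_t^p$ be the characteristic with $z_\tau^p=x+i\ell/R$. By \eqref{geom},
\begin{align}\label{eta}
\eta_t^p:=\im z_t^p\asymp R(\tau-t)+\frac\ell R\quad(t\le\tau),\qquad\int_{-T}^\tau\frac{dt}{(\eta_t^p)^2}\le\frac C\ell.
\end{align}
Define
\begin{align*}
V(p)=\int_{-T}^\tau\sum_iP_{z_t^p}(\lambda_i(t))\,dB_i(t).
\end{align*}
By \eqref{flowh}, \eqref{LL} and \eqref{eta}, we have $h_\tau(z_\tau^p)=-V(p)+\bigO(L/\ell)$. By \eqref{qv}, the quadratic variation of this integral up to time $t\le\tau$ is
\begin{align}\label{qv2}
\tfrac12\log(r_{-T}/r_t)+\bigO(1),\qquad\mbox{where }r_{-T}=\im\zeta_\tau(z_\tau^p)\le3R.
\end{align}
As $r_\tau\asymp\ell R^{-3}$, this is at most $L$. Hence $|V(p)|\le3L$.

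Now let $|t-\tau|\le R^{-2}$ and $|y-x|\le R^{-1}$, where $y$ is not an eigenvalue at time $t$, and put $\eta=\ell/R$. At the fixed point $z=x+i\eta$, the drift of $h$ in \eqref{ito} is $\bigO(R^2)$, and so is $\sum_iP_z(\lambda_i)^2\le\im m(z)/\eta$. Therefore $h_t(z)-h_\tau(z)=\bigO(\sqrt L)$. Since $|\nabla h_t|=|\Delta_t|\le CR$, we also have $h_t(y+i\eta)-h_t(z)=\bigO(1)$. Finally, for real $u\ne0$,
\begin{align*}
-\im\log(u-i\eta)-\pi\mathbf 1_{u<0}=\arctan\frac\eta u=\frac{\eta u}{u^2+\eta^2}+\bigO\Big(\frac{\eta^2}{u^2+\eta^2}\Big).
\end{align*}
This gives $|h_t(y+i\eta)-h_t(y)|\le C\eta\,(|m_t|+|g_t|)(y+i\eta)\le C\ell$. Altogether,
\begin{align}\label{hV}
h_t(y)=-V(p)+\bigO(\ell).
\end{align}
In particular, away from the eigenvalues,
\begin{align}\label{rough}
|h_t(y)|\le CL\qquad\mbox{for }|t|\le c_0R^2,\quad R^3/5\le|y|\le5R^3.
\end{align}

\noindent\emph{Step 2: a Gaussian integral.} Let $\gamma_i(t)$ be the smallest number with $\nu_t((-\infty,\gamma_i(t)])=i-\frac12$. Integration by parts gives
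\begin{align}\label{quad}
\Big|\sum_if(\gamma_i(t))-\int f\,d\nu_t\Big|\le\|f'\|_{L^1}.
\end{align}
Put $t_0=-c_0R^2$, and let $\Lambda_0$ consist of the points $p=(\tau,x)\in\Lambda$ with $|\tau|\le K+1$ and $R^3/2\le|x|\le3R^3$. The variables
\begin{align*}
W(p)=\int_{t_0}^\tau\sum_iP_{z_t^p}(\gamma_i(t))\,dB_i(t),\qquad p\in\Lambda_0,
\end{align*}
are jointly Gaussian, because the integrands are deterministic.

For $t\in[t_0,\tau]$, we have $|z_t^p-x|\le R^3/20$, so $z_t^p\in\mathcal A$. Choose a smooth cutoff $0\le\chi\le1$ with $|\chi'|\le CR^{-3}$, equal to $1$ for $|y-x|\le R^3/10$ and to $0$ for $|y-x|\ge R^3/5$. Write $P=P_{z_t^p}$ and $f=\chi P$. Then $\|f\|_\infty+\|f'\|_{L^1}\le C/\eta_t^p$. Since both sequences are ordered, \eqref{rough} gives
\begin{align*}
\sum_i|f(\lambda_i)-f(\gamma_i)|\le\int|f'(y)|\,\big|\#\{\lambda_i\le y\}-\#\{\gamma_i\le y\}\big|\,dy\le\frac{CL}{\eta_t^p}.
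\end{align*}
Moreover $(P-f)^2\le CR^{-3}P$, and $\sum_i(P(\lambda_i)+P(\gamma_i))\le CR$ by \eqref{geom}, \eqref{LL} and \eqref{quad}. Hence
\begin{align*}
\sum_i\big(P(\lambda_i)-P(\gamma_i)\big)^2\le CL(\eta_t^p)^{-2}+CR^{-2}.
\end{align*}
The interval $[t_0,\tau]$ thus contributes $\bigO(L/\ell)$ to the quadratic variation of $V(p)-W(p)$. The interval $[-T,t_0]$ contributes $\bigO(1)$ by \eqref{qv2}, because $r_{t_0}\asymp R$ by \eqref{geom} and \eqref{eta}. We conclude that
\begin{align}\label{VW}
|V(p)-W(p)|\le CL/\sqrt\ell=C\ell,\qquad p\in\Lambda_0.
\end{align}

\noindent\emph{Step 3: the covariance.} Let $p=(\tau,x)$ and $p'=(\tau',x')$ lie in $\Lambda_0$, with $\tau\le\tau'$. For $z=z_t^p$ and $z'=z_t^{p'}$,
\begin{align*}
2\int P_zP_{z'}\,d\nu_t=\re\frac{g_t(z)-\overline{g_t(z')}}{z-\overline{z'}}-\re\frac{g_t(z)-g_t(z')}{z-z'}.
\end{align*}
The first term equals $-\frac d{dt}\log|z-\overline{z'}|$. The second one, read as a derivative if $z=z'$, is $\bigO(R^{-2})$ by \eqref{geom}. By \eqref{quad}, replacing $\nu_t$ by $\sum_i\delta_{\gamma_i(t)}$ costs $\bigO(1/(\eta_t^p\eta_t^{p'}))$, whose integral is bounded by \eqref{eta}. We integrate over $[t_0,\tau]$. By \eqref{geom}, $|z-\overline{z'}|\asymp R^3$ at $t=t_0$, and $|z-\overline{z'}|\asymp|x-x'|+R|\tau-\tau'|+\ell/R$ at $t=\tau$. Thus
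\begin{align}\label{covW}
\EE[W(p)W(p')]=\frac12\log\frac{R^3}{|x-x'|+R|\tau-\tau'|+\ell/R}+\bigO(1).
\end{align}
For $(\rho,x)\in Q$, let $\rho_*=R^{-2}\lfloor R^2\rho\rfloor$ and $x_*=R^{-1}\lfloor Rx\rfloor$, and set
\begin{align*}
Y^{(n)}(\rho,x)=W(-\rho_*,-x_*)-W(-\rho_*,x_*).
\end{align*}
The covariance \eqref{covW} is $\bigO(1)$ when $x$ and $x'$ have opposite signs, so $Y^{(n)}$ satisfies \eqref{cov}.

\medskip\noindent\emph{Step 4: the limit $n\to\infty$.} For $|\rho|\le K$ and $z\in\mathcal A$, \eqref{cubic} gives
\begin{align*}
g_{-\rho}(z)=e^{\pi i/3}z^{1/3}+\frac\rho3e^{-\pi i/3}z^{-1/3}+\bigO(R^{-3}).
\end{align*}
Integrating along the upper half-circle from $-x$ to $x$ and taking imaginary parts, we find $\nu_{-\rho}([-x,x])=\mu_\rho(x)+\bigO(1)$ on $Q$. Together with \eqref{hV} and \eqref{VW}, this proves \eqref{approx} for $(\Xi^{(n)},Y^{(n)})$. The values of $x$ for which $x$ or $-x$ is an eigenvalue are covered by right-continuity.

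For fixed $R$, the $Y^{(n)}$ are Gaussian vectors of fixed dimension with bounded covariances. By Lemma \ref{lem:cont} and Skorokhod's theorem, we may assume that $(\Xi^{(n)},Y^{(n)})\to(\Xi,Y)$ almost surely along a subsequence. Then $Y$ is Gaussian and satisfies \eqref{cov}. With probability at least $1-CR^{-10}$, the bound \eqref{approx} holds for infinitely many $n$ in this subsequence. It passes to the limit at every $(\rho,x)$ with $\pm x\notin\Xi_\rho$, and then to all of $Q$ by right-continuity in $x$.
\end{proof}

\subsection*{Proofs of the main results}

We first recall two facts about centered Gaussian vectors $X,X'\in\mathbb R^N$. If all the variances of $X$ are at most $v$, the Borell--TIS inequality \cite[Chapter 2]{AT} states that, for either sign,
\begin{align}\label{borell}
\PP\big(\pm(\max X-\EE\max X)\ge u\big)\le e^{-u^2/(2v)},\qquad u\ge0.
\end{align}
If the covariance matrices of $X$ and $X'$ differ by at most $\epsilon$ in each entry, then by \cite{Cha},
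\begin{align}\label{SF}
|\EE\max X-\EE\max X'|\le2\sqrt{\epsilon\log N}.
\end{align}

Let $Y$ be the field of Proposition \ref{prop:coupling}, and let $M(\rho)=\max_x|Y(\rho,x)|$. In the next two lemmas, $d\in[0,1]$ and $\delta\in(0,1)$ are fixed, and $b=\sqrt{2+2d}$, so that $\pi\kappa(d)=(\sqrt2+b)/2$. Constants may depend on the fixed parameters.

\begin{lemma}\label{lem:upper}
For all large $R$, there is an event $\mathcal G$ with $\PP(\mathcal G)\ge1-R^{-2\delta}$ such that
\begin{align*}
\PP\big(\mathcal G\cap\{M(\rho)\ge(\pi\kappa(d)+\tfrac\delta2)L\}\big)\le R^{-2d-2\delta}\qquad\mbox{for all }|\rho|\le K.
\end{align*}
\end{lemma}

\begin{proof}
Divide $[R^3,2R^3)$ into $\lceil R^2\rceil$ blocks of equal length. Let $Y_1(x)$ be the average of $Y(0,\cdot)$ over the block containing $x$, and let $Y_2(\rho,x)=Y(\rho,x)-Y_1(x)$. Averaging \eqref{cov} gives $\EE[Y_1(x)Y(\rho,x')]=L/2+\bigO(\log L)$ whenever $x$ and $x'$ are in the same block. Hence $Y_1(x)$ and $Y_2(\rho,x)$ have variances $L/2+\bigO(\log L)$ and covariance $\bigO(\log L)$.

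Let $\mathcal G=\{\max|Y_1|\le(\sqrt2+\delta)L/2\}$. A union bound over the blocks gives $\PP(\mathcal G^c)\le R^{2-(\sqrt2+\delta)^2+o(1)}\le R^{-2\delta}$. If $\mathcal G$ holds and $Y(\rho,x)\ge(\sqrt2+b+\delta)L/2$, then
\begin{align*}
\sqrt2Y_1+bY_2=bY-(b-\sqrt2)Y_1\ge(2+b^2+\sqrt2\delta)L/2.
\end{align*}
Since $\EE e^{\sqrt2Y_1+bY_2}=R^{2+b^2+o(1)}$, this has probability at most $R^{-4-2d-2\sqrt2\delta+o(1)}$. The same holds for $-Y$. We conclude by summing over the $\bigO(R^4)$ values of $\lfloor Rx\rfloor$.
\end{proof}

\begin{lemma}\label{lem:lower}
Fix $C_0\ge1$. The following holds for all large $R$. If $\omega$ is a probability measure on $[-K,K]$ with $\omega(I)\le C_0|I|^d$ for all intervals $I$ of positive length, then
\begin{align*}
\PP\Big(\max_{\rho\in\operatorname{supp}\omega}M(\rho)\le(\pi\kappa(d)-\delta)L\Big)\le R^{-4}.
\end{align*}
\end{lemma}

\begin{proof}
We use the coordinates $p=(\rho/R^2,x/R^3)$, in which $Y$ is indexed by points of $e^{-L}\mathbb Z^2$. Then \eqref{cov} reads
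\begin{align*}
\EE[Y(p)Y(p')]=s(p,p')+\bigO(\log L),\qquad s(p,p'):=\min\big(L,\log_+|p-p'|_\infty^{-1}\big).
\end{align*}
Fix an integer $q\ge16/\delta^2$. Choose intervals $I_1,\dots,I_q\subset[R^3,2R^3)$ of length $R^3/(2q)$, at mutual distances at least $R^3/(2q)$. Let $F_i\subset e^{-L}\mathbb Z^2$ be the finite set obtained by rescaling $\operatorname{supp}\omega\times I_i$ and rounding down. We claim that
\begin{align}\label{Emax}
\EE\max_{F_i}Y\ge\pi\kappa(d)L-CL^{5/6}.
\end{align}
This implies the lemma. Indeed, $q^{-1}\sum_i\max_{F_i}Y$ is a lower bound for the maximum in the statement. It is also the maximum of the Gaussian variables $q^{-1}\sum_iY(p_i)$, $p_i\in F_i$, whose variances are at most $L/q+\bigO(\log L)\le2L/q$. By \eqref{Emax} and \eqref{borell} with $u=\delta L/2$, the probability in question is at most $e^{-q\delta^2L/16}\le R^{-4}$.

To prove \eqref{Emax}, we compare $Y$ with a continuous analogue of the modified branching random walk of \cite{BZ}, and use a truncated second moment as in \cite{Be}. Let $Z$ be the centered Gaussian process with
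\begin{align*}
\EE[Z_s(p)Z_{s'}(p')]=\int_0^{\min(s,s')}\prod_{j=1}^2\big(1-e^u|p_j-p_j'|\big)_+\,du,\qquad s,s'\in[0,L],
\end{align*}
where $p_1,p_2$ now denote the coordinates of $p$. It has independent increments in $s$, each $Z_\cdot(p)$ is a Brownian motion, and the increments of $Z_\cdot(p)$ and $Z_\cdot(p')$ after time $s(p,p')$ are independent of each other. Also $\EE[Z_L(p)Z_L(p')]=s(p,p')+\bigO(1)$. Since $\log|F_i|\le CL$, \eqref{SF} shows that it is enough to prove \eqref{Emax} for $Z_L$.

Let $\alpha=\sqrt2$ on $[0,L/2]$ and $\alpha=b$ on $(L/2,L]$. Then
\begin{align*}
\int_0^L\alpha=\pi\kappa(d)L,\qquad\Gamma(s):=\frac12\int_0^s\alpha^2=s+d\,(s-L/2)_+.
\end{align*}
Let $\hat\omega$ be the image on $F_i$ of the product of $\omega$ with the uniform distribution on $I_i$. For $0\le s\le L$,
\begin{align}\label{frost}
\hat\omega\{p':s(p,p')\ge s\}\le Ce^{-s}\min\big(1,(R^2e^{-s})^d\big)=Ce^{-\Gamma(s)}.
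\end{align}
Define
\begin{align*}
\mathcal E_s(p)=e^{\int_0^s\alpha\,dZ(p)-\Gamma(s)},\qquad
\mathcal B_p=\Big\{\sup_{s\le L}\Big|Z_s(p)-\int_0^s\alpha\Big|\le\ell\Big\},
\end{align*}
and $\mathcal Z=\int\mathcal E_L(p)\mathbf 1_{\mathcal B_p}\,\hat\omega(dp)$. By Girsanov's theorem, $\EE\mathcal Z$ is the probability that a Brownian motion stays in $[-\ell,\ell]$ up to time $L$, and this tends to $1$. On $\mathcal B_p$, we have $\mathcal E_s(p)\le e^{\Gamma(s)+C\ell}$ for all $s$. Conditioning at time $s=s(p,p')$, we get
\begin{align*}
\EE\big[\mathcal E_L(p)\mathcal E_L(p')\mathbf 1_{\mathcal B_p}\big]
\le\EE\big[\mathcal E_s(p)\mathcal E_s(p')\mathbf 1_{\{\mathcal E_s(p)\le e^{\Gamma(s)+C\ell}\}}\big]\le e^{\Gamma(s)+C\ell}.
\end{align*}
Splitting according to $\lfloor s(p,p')\rfloor$ and using \eqref{frost}, we obtain $\EE\mathcal Z^2\le CLe^{C\ell}$. Therefore
\begin{align*}
\PP\Big(\max_{F_i}Z_L\ge\pi\kappa(d)L-\ell\Big)\ge\PP(\mathcal Z>0)\ge\frac{(\EE\mathcal Z)^2}{\EE\mathcal Z^2}\ge e^{-C\ell}.
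\end{align*}
By \eqref{borell}, this forces $\EE\max_{F_i}Z_L\ge\pi\kappa(d)L-\ell-C\sqrt{\ell L}$, which proves \eqref{Emax}.
\end{proof}

We now pass to almost sure statements. Let $R_j=2^{j/3}$ and
\begin{align*}
D_j(\rho)=\frac1{4\log R_j}\,\sup_{2^j\le x<2^{j+1}}|N_\rho(x)-\mu_\rho(x)|,\qquad\mbox{so that}\quad D=\limsup_{j\to\infty}D_j.
\end{align*}
By right-continuity, the supremum can be restricted to those $x$ with $\pm x\notin\Xi_\rho$. For such $x$, we have $N_{\rho'}(x)=N_\rho(x)$ for $\rho'$ near $\rho$. Hence $D_j$ is lower semicontinuous.

We realize the fields of Proposition \ref{prop:coupling} for all $R=R_j$ on one probability space, conditionally independently given $\Xi$. By the Borel--Cantelli lemma, \eqref{approx} holds almost surely for all large $j$. Thus $D_j=M/(\pi L)+o(1)$ uniformly on $[-K,K]$. Below, $K$ ranges over the positive integers.

\begin{proof}[Proof of Theorem \ref{thm:sets}]
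Let $F\subset[-K,K]$ be deterministic and nonempty, with $\overline{\dim}_BF=\beta$. For large $j$, it meets at most $R_j^{2\beta+\delta/2}$ of the cells $[iR_j^{-2},(i+1)R_j^{-2})$, on each of which $M$ is constant. By Lemma \ref{lem:upper}, Markov's inequality and the Borel--Cantelli lemma, almost surely for all large $j$,
\begin{align}\label{count}
\{\rho\in F:D_j(\rho)>\kappa(d)+\delta\}\mbox{ meets at most }R_j^{2(\beta-d)-\delta}\mbox{ cells.}
\end{align}
For $d=\beta$ this number is less than $1$. Letting $\delta\to0$, we get almost surely
\begin{align}\label{box}
\limsup_{j\to\infty}\,\sup_FD_j\le\kappa(\overline{\dim}_BF).
\end{align}
The upper bound follows, since $\dim_PE$ is the infimum of $\sup_i\overline{\dim}_BF_i$ over countable covers of $E$ by bounded sets $F_i$ \cite[Chapter 3]{Fa}.

For the lower bound, let $F$ be deterministic, nonempty and compact. If $0<d<\dim_HF$, Frostman's lemma provides a measure on $F$ as in Lemma \ref{lem:lower}. For $d=0$ we take a point mass. By the Borel--Cantelli lemma, almost surely
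\begin{align}\label{haus}
\liminf_{j\to\infty}\,\sup_FD_j\ge\kappa(\dim_HF).
\end{align}
Call a nonempty compact set $F$ \emph{$d$-thick} if $\dim_H(F\cap I)\ge d$ for every open interval $I$ that meets $F$. Consider the open sets $O(a,j_0)=\bigcup_{j\ge j_0}\{D_j>a\}$. If $F$ is deterministic and $d$-thick, we apply \eqref{haus} to its intersections with closed rational intervals and find that, almost surely,
\begin{align}\label{dense}
O(a,j_0)\cap F\mbox{ is dense in }F\qquad\mbox{for all }a<\kappa(d)\mbox{ and all }j_0.
\end{align}
By Baire's theorem, \eqref{dense} implies that $\{D\ge\kappa(d)\}\cap F$ is a dense $G_\delta$ subset of $F$. For $0<d<\dim_HE$, the support of a Frostman measure of exponent $d$ on $E$ is $d$-thick, and every point of $E$ is $0$-thick. The lower bound follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spec}]
The upper bound in (a) is \eqref{box} with $F=[-K,K]$. For the lower bound, apply Lemma \ref{lem:lower} with $d=0$ to one point mass in each of the $\bigO(R_j^2)$ cells. The failure probabilities are summable, so almost surely $\liminf_j\inf_{|\rho|\le K}D_j(\rho)\ge\kappa(0)$.

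Next, take $F=[-K,K]$ in \eqref{count}. For every $j_0$, the cells counted there with $j\ge j_0$ cover $\{D>\kappa(d)+\delta\}\cap F$, so this set has Hausdorff dimension at most $1-d$. Using rational $d$ and $\delta$, and the fact that $\kappa$ is strictly increasing, we obtain almost surely
\begin{align}\label{dimup}
\dim_H\{D\ge\kappa(d)\}\le1-d\qquad\mbox{for all }d\in[0,1].
\end{align}
In particular, $\{D>\kappa(0)\}$ is a Lebesgue null set. Since $[-K,K]$ is $1$-thick, \eqref{dense} completes the proof of (b).

If $a=\kappa(d)$, then $2-(\sqrt2\pi a-1)^2=1-d$. In view of (b) and \eqref{dimup}, it remains to prove the following for a fixed rational open interval $I$: almost surely, for all $d\in(0,1]$, the set $\{D=\kappa(d)\}\cap I$ is nonempty and has dimension at least $1-d$. Choose $i_0$ and a nonempty open interval $I'$ with $I'+[0,2^{-i_0}]\subset I$, and define
\begin{align*}
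S_d=\{i>i_0:\ i\sqrt2-\lfloor i\sqrt2\rfloor<d\},\qquad
E_d=\Big\{\sum_{i\in S_d}\epsilon_i2^{-i}:\ \epsilon_i\in\{0,1\}\Big\}.
\end{align*}
By Weyl's theorem, $S_d$ has density $d$. A set defined by such digit restrictions has Hausdorff and box dimension equal to the density of the free digits \cite[Chapter 1]{BP}, and this is unchanged by fixing finitely many digits. So $E_d$ is $d$-thick and $\overline{\dim}_BE_d=d$. The sets $E_d$ increase with $d$. Moreover, $\bigcup_{d'<d}E_{d'}$ is dense in $E_d$, because it contains all the finite sums.

By Fubini's theorem, almost surely, almost every $y\in I'$ is such that \eqref{dense} holds for $F=y+E_d$ for every rational $d\in(0,1]$. (By lower semicontinuity, this condition involves only countably many values $D_j(y+e)$, so it is jointly measurable.) For such $y$, the density property above extends \eqref{dense} to all $d\in(0,1]$, and then $y+E_d$ meets $\{D\ge\kappa(d)\}$. Thus, almost surely, for all $d\in(0,1]$,
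\begin{align}\label{diff}
\big(\{D\ge\kappa(d)\}\cap I\big)-E_d\quad\mbox{contains almost every point of }I'.
\end{align}
The product inequality \cite[Chapter 7]{Fa} gives, for any $F\subset\mathbb R$,
\begin{align}\label{prod}
\dim_H(F-E_d)\le\dim_H(F\times E_d)\le\dim_HF+\overline{\dim}_BE_d=\dim_HF+d.
\end{align}
The set $\{D>\kappa(d)\}$ is empty if $d=1$. Otherwise, by \eqref{dimup}, it is a countable union of sets of dimension less than $1-d$. In both cases, $\{D>\kappa(d)\}-E_d$ is a null set. Hence \eqref{diff} remains true with $\{D=\kappa(d)\}$ in place of $\{D\ge\kappa(d)\}$. So $\{D=\kappa(d)\}\cap I$ is nonempty, and by \eqref{prod} its dimension is at least $1-d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unif}]
We have $4\log R_j=\frac43\log x+\bigO(1)$ for $2^j\le x<2^{j+1}$. By \eqref{box} with $F=[-K,K]\supset I$, the limit in \eqref{unif1} is at most $\frac43\kappa(1)=\frac{4+2\sqrt2}{3\pi}$. By Theorem \ref{thm:spec}(b), $I$ contains a point with $D(\rho)=\kappa(1)$, so equality holds.

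It follows from \eqref{unif1} that all the $x_k(\rho)$ are finite and that $\log k=\frac43\log x_k(\rho)+\bigO(1)$ as $k\to\infty$, locally uniformly in $\rho$. We have $N_\rho(x_k(\rho)-)<k\le N_\rho(x_k(\rho))$, so $k-\mu_\rho(x_k(\rho))$ lies between the two one-sided limits of $N_\rho-\mu_\rho$ at $x_k(\rho)$. Conversely, if $x$ is large and $N_\rho(x)=k$, then
\begin{align*}
\mu_\rho(x_k(\rho))-k\le\mu_\rho(x)-N_\rho(x)\le\mu_\rho(x_{k+1}(\rho))-k.
\end{align*}
These comparisons give \eqref{unif2}, as well as the second equality in \eqref{defD}.
\end{proof}

\end{document}
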